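\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\newcommand{\eps}{\varepsilon}
\newcommand{\cube}{\{0,1\}^d}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Dyes}{\mathcal{D}_{\mathtt{yes}}}
\newcommand{\Dno}{\mathcal{D}_{\mathtt{no}}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wh}{\widehat}

\title{Nearly Optimal Bounds for Monotonicity Testing\\ Between Samples and Queries}
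\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Testing monotonicity of $f\colon\cube\to\{0,1\}$ takes about $\sqrt d$ queries, but $\exp(\widetilde\Theta(\sqrt d))$ uniform samples. The sample lower bound is due to Black (RANDOM 2024). These two models are the endpoints of \emph{active testing}, in which the tester sees a pool of unlabeled uniform points and chooses which of them to label. We determine the trade-off between the endpoints, up to powers of $\log d$ in the exponent. For every sufficiently small constant distance $\eps$, the number of labels needed with a pool of size $2^{d/2-\Delta}$, $1\le\Delta\le d/4$, is
\[
\exp\big(\widetilde\Theta(\min\{\Delta,\sqrt d\})\big).
\]
In particular, Black's $\exp(\Omega(\sqrt d))$ bound holds even for two-sided testers that choose adaptively from $2^{d/2-\widetilde O(\sqrt d)}$ points, and polynomially many labels become sufficient at pool size $2^{d/2-\mathrm{polylog}(d)}$.

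For sample-based testing with one-sided error, the known bounds were $\Omega((4/3)^{d/2})$ and $O(2^{d/2})$. For every constant $\eps<1/2$ we show that the sample complexity is $2^{d/2}d^{-(z/4+o(1))\sqrt d}$, where $z$ is the standard Gaussian quantile of $1/2+\eps$.

Two structural theorems underlie these results. First, for each $\tau\le\eps\sqrt d/11$, a function that is $\eps$-far from monotone violates a $d^{-O(1)}e^{-O(\tau/\eps)}$ fraction of the comparable pairs at distance about $\tau$. Second, monotone functions can imitate far-from-monotone functions on pairs at distance at least $\tau$, whether comparable or not, with error $d^{O(1)}e^{-\tau/\mathrm{polylog}(d)}$.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A \emph{violation} of a function $f\colon\cube\to\{0,1\}$ is a pair $x\prec y$ in the coordinatewise order with $f(x)=1$ and $f(y)=0$. Its \emph{length} is the difference $|y|-|x|$ of the Hamming weights. The function is \emph{monotone} if it has no violation. It is \emph{$\eps$-far from monotone} if it differs from every monotone function on at least $\eps2^d$ points. A monotonicity tester must tell these two cases apart. Section~\ref{sec:related} reviews the literature on this problem.

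The cost of testing depends heavily on who chooses the points. Let $\eps$ be a small constant. A tester that can query any point needs only $\widetilde O(\sqrt d)$ values of $f$ \cite{KMS18}. A tester that receives uniformly random labeled points needs $\exp(\Omega(\sqrt d))$ of them, as Black proved \cite{Bla24}. Up to a factor of $\log d$ in the exponent, that is the cost of learning $f$ outright \cite{BT96}.

The \emph{active testing} model of Balcan, Blais, Blum and Yang \cite{BBBY12} connects the two settings. The tester receives $M$ unlabeled random points and pays only for the labels it requests. When $M$ equals the label budget, this is sample-based testing. When $M\gg d2^d$, it is query-based testing. Somewhere between, the label complexity of monotonicity falls from $\exp(\Omega(\sqrt d))$ to a polynomial. How much choice does a tester need for this to happen, and how quickly does the cost fall?

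We answer both questions. The fall takes place just below the birthday bound $M=2^{d/2}$, and it is governed by the distance between the closest points of the pool. A tester whose closest available pairs are at distance $\tau$ pays roughly $\exp(\tau)$ labels, until this reaches the cost of learning.

\subsection{Results}\label{sec:results}

We use the following terminology.
\begin{itemize}
\item An \emph{active $\eps$-tester} with \emph{pool size} $M$ and $q$ \emph{labels} receives $M$ independent uniform points of $\cube$ and adaptively asks for the value of $f$ on at most $q$ of them. It must accept every monotone $f$, and reject every $\eps$-far $f$, with probability at least $2/3$. It has \emph{one-sided error} if it never rejects a monotone function.
\item A \emph{sample-based} tester is an active tester with $q=M$.
\item The \emph{deficit} of a pool of size $M\le2^{d/2}$ is the number $\Delta\ge0$ with $M=2^{d/2-\Delta}$.
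\end{itemize}
We write $\log$ for the base-two logarithm. A tilde on asymptotic notation hides powers of $\log d$. In all statements $d$ is sufficiently large in terms of the quantities declared fixed.

\subsubsection{The Trade-off Between Pool Size and Labels}

\begin{theorem}[Label Complexity]\label{thm:main}
There is an absolute constant $\eps_0>0$ such that, for every fixed $0<\eps\le\eps_0$ and every deficit $1\le\Delta\le d/4$, the optimal number of labels for active $\eps$-testing of monotonicity is
\[
\exp\big(\widetilde\Theta(\min\{\Delta,\sqrt d\})\big).
\]
\end{theorem}

The restriction $\Delta\le d/4$ only ensures that the pool is large enough to learn $f$. The lower bound, proved in Sections~\ref{sec:lb} and~\ref{sec:pairs}, holds for every deficit.

\begin{theorem}[Active Testing Lower Bound]\label{thm:lb}
There are absolute constants $\eps_0,c>0$ such that every active $\eps_0$-tester with deficit $\Delta$ and $q$ labels satisfies
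\[
q\ge d^{-6}\exp\big(c\min\{\Delta/\log^7d,\ \sqrt d\}\big).
\]
If the tester has one-sided error, then $q\ge c\exp\big(c\min\{\Delta/\log d,\sqrt d\}\big)$.
\end{theorem}

For Boolean monotonicity at constant distance, the lower bound of \cite{Bla24} is the case $q=M$. Theorem~\ref{thm:lb} gives the same $\exp(\Omega(\sqrt d))$ bound against testers that select their points adaptively from a pool of size $2^{d/2-\sqrt d\log^7d}$. To our knowledge, the best previous lower bounds for such pools were the polynomial bounds of the query model. The upper bound is proved in Section~\ref{sec:ub}.

\begin{theorem}[Active Testing Upper Bound]\label{thm:ub}
Fix $0<\eps<1/2$. For every deficit $\Delta\le\eps\sqrt d\log d/100$ there is a non-adaptive active $\eps$-tester with one-sided error that uses
\[
O_\eps(d^6)\cdot\exp\Big(O\Big(\frac{\Delta}{\eps\log d}\Big)\Big)
\]
labels.
\end{theorem}

For larger deficits, testing by learning uses $\exp(O(\sqrt d\log d/\eps))$ samples \cite{BT96,GGR98}; see \cite[Corollary 1.4]{Bla24}. Together with the last two theorems, this gives Theorem~\ref{thm:main}. Polynomially many labels suffice when $\Delta=O(\log^2d)$, and for $\eps\le\eps_0$ they do not suffice when $\Delta=\omega(\log^8d)$. For one-sided error, the exponent $\Delta/\log d$ is tight up to a constant factor.

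\subsubsection{Sample-Based Testing with One-Sided Error}

With one-sided error, $O(\sqrt{2^d/\eps})$ samples suffice \cite{GGLRS00,FLNRRS02}. This is tight for $\eps=O(d^{-3/2})$ \cite{GGLRS00}. For constant $\eps$, the proof of \cite[Theorem 1.5]{Bla24} gives a lower bound of $\Omega((4/3)^{d/2})$. We show that $\sqrt2$ is the right base, but that the classical upper bound can be improved by a superpolynomial factor. We determine the logarithm of this factor asymptotically. Let $\Phi$ be the standard Gaussian distribution function.

\begin{theorem}[Samples with One-Sided Error]\label{thm:onesided}
Fix $0<\eps<1/2$ and define $z_\eps$ by $\Phi(z_\eps)=1/2+\eps$. The sample complexity of $\eps$-testing monotonicity with one-sided error is
\[
2^{d/2}\cdot d^{-(z_\eps/4+o(1))\sqrt d}.
\]
\end{theorem}

We prove Theorem~\ref{thm:onesided} in Section~\ref{sec:onesided}.

\subsubsection{What Distant Pairs Reveal About Monotonicity}

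The bounds above come from two statements about Boolean functions that do not refer to any access model. Let $X_0\prec X_1\prec\dots\prec X_d$ be a uniformly random maximal chain in $\cube$. For $\ell<\ell'$ define
\[
v_f(\ell,\ell')=\Pr[f(X_\ell)=1,\ f(X_{\ell'})=0].
\]
This is the fraction of comparable pairs between levels $\ell$ and $\ell'$ that are violations. Call a level $\ell$ \emph{central} if $|\ell-d/2|\le\sqrt{d\ln d}$.

The analysis of the path tester in \cite{KMS18} finds many violations at \emph{some} length, which depends on $f$ and may be $1$. Our first structural theorem finds violations at \emph{every} scale up to order $\eps\sqrt d$. Beyond that order there need not be any violations (Section~\ref{sec:onesided}).

\begin{theorem}[Long Violations]\label{thm:long}
There is an absolute constant $K$ such that the following holds. If $f$ is $\eps$-far from monotone and $1\le\tau\le\eps\sqrt d/11$ is an integer, then there are central levels $\ell,\ell'$ with $\tau\le\ell'-\ell<2\tau$ and
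\[
v_f(\ell,\ell')\ge\tfrac12d^{-4}e^{-K\tau/\eps}.
\]
\end{theorem}

A two-sided tester does not need to see a violation. It can also measure correlations on incomparable pairs, such as the noise sensitivity of $f$. The second structural theorem says that no such statistic gives a much stronger signal.

\begin{theorem}[Indistinguishability on Distant Pairs]\label{thm:pairs}
There is an absolute constant $c>0$ such that, for every integer $1\le\tau\le d/4$, there are distributions $\cY,\cN$ over Boolean functions on $\cube$ with the following properties. Every function in the support of $\cY$ is monotone. A function drawn from $\cN$ is $c$-far from monotone with probability at least $c$. For all $x,y$ with $\norm{x-y}_1\ge\tau$ and $|x\wedge y|\ge d/4$, the laws of $(g(x),g(y))$ under $g\sim\cY$ and $g\sim\cN$ have total variation distance at most
\[
d^5\exp(-c\tau/\log^6d).
\]
\end{theorem}

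\subsection{Proof Overviews}

\subsubsection{The Lower Bound}

In a pool of deficit $\Delta$, all distances are at least $\tau\approx\Delta/\log d$. Moreover, the pool splits into singletons and pairs that are at distance $\Omega(d)$ from one another. As in \cite{Bla24}, we use Talagrand's random DNF \cite{Tal96,BB16,CWX17} to divide much of the cube into $\exp(\Theta(\sqrt d))$ mutually incomparable cells, and we put an independent function in each cell. The tester then essentially never sees more than one close pair from a cell.

It does see many such pairs, however, because two points at distance $O(\sqrt d)$ share a cell with constant probability. The cell functions of \cite{Bla24} are constant in the yes case and uniformly random in the no case, and a few pairs distinguish these. We use the distributions of Theorem~\ref{thm:pairs} instead. Constructing them is the main task.

We begin with random halfspaces whose weight distributions have matching moments, following \cite{CST14,CDST15}. The yes weights are positive, while the no weights equal $-1$ with constant probability. We match $\Theta(\log d)$ moments, which by itself gives only polynomially small error. To make the error exponentially small, we treat the remaining discrepancy as a \emph{signed} measure and cancel it with monotone functions.

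A distant pair sees only the low Fourier frequencies of the weight distribution. We may therefore replace the no weights by the yes weights plus a tiny signed perturbation with exponentially decaying tails. The resulting signed measure on halfspaces splits into pieces. The $n$th piece has mass about $e^{-\lambda n}$, where $\lambda=1/\mathrm{polylog}(d)$, and it has no violation of length $n$ or more. On two levels at least $n$ apart, this piece already agrees with monotone functions. On closer levels, we reproduce its statistics by a signed combination of random monotone DNFs, which multiplies the mass by only $\mathrm{poly}(d)e^{\lambda n/2}$. The costs are summable. Finally, we move the negative part of the signed measure to the no side.

\subsubsection{The Upper Bounds}

Suppose that $f$ has very few violations of length at least $\tau$. Let $Q(x)$ be the probability that a random downward walk from $x$ meets a $1$ of $f$ after $\tau$ or more steps. Then $Q$ is tiny on almost all zeros of $f$, and it is at least $1/2$ on the ones of $f$ outside a set of measure $O(\tau/\sqrt d)$. So the threshold functions $\one[Q\ge\theta]$ approximate $f$ for $\theta$ in an exponentially wide range.

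The function $Q$ need not be monotone, but $Q(x)$ is at least the average of $Q$ over the lower neighbors of $x$. We pick $\theta$ uniformly on a logarithmic scale and apply the directed Talagrand inequality \cite{KMS18,PRW22}. This shows that some threshold function is close to monotone, and Theorem~\ref{thm:long} follows.

Pairs of length $\tau$ are $d^{\Omega(\tau)}$ times more common than edges, while the theorem loses only a factor $\mathrm{poly}(d)e^{O(\tau)}$. This is why a pool smaller than $2^{d/2}$ suffices. Sandwiching $f$ between two threshold functions gives the sharp constant in Theorem~\ref{thm:onesided}.

\subsection{Discussion and Open Questions}

For two-sided testers, our bounds differ by a factor of $\log^6d$ in the exponent. The loss comes from making the signed perturbation polynomially small.

\begin{question}
Does two-sided active testing require $\exp(\Omega(\min\{\Delta/\log d,\sqrt d\}))$ labels?
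\end{question}

We have also determined the trade-off only for constant $\eps$ and for ordinary monotonicity. A witness against $k$-monotonicity has $k+1$ points, so larger clusters of the pool should matter for that property.

\begin{question}
What is the trade-off for $k$-monotone functions with $r$ values, and how does it depend on $\eps$ when $\eps=o(1)$?
\end{question}

\subsection{Related Work}\label{sec:related}

\paragraph{Sample-based monotonicity testing:} The problem was first studied in \cite{GGLRS00}, and over general partial orders in \cite{FLNRRS02}. The closest work to ours is \cite{Bla24}, which proves nearly tight bounds of $\exp(\widetilde\Theta(\min\{rk\sqrt d/\eps,d\}))$ for $k$-monotone functions with $r$ values. The outer layer of our hard instances follows that paper.

\paragraph{Query-based monotonicity testing:} The edge tester is due to \cite{GGLRS00}. Path testers were analyzed in \cite{CS16,CST14,KMS18}, leading to the $\widetilde O(\sqrt d/\eps^2)$ bound. Nearly matching lower bounds are known for non-adaptive \cite{CDST15,CWX17} and adaptive \cite{CCCPS25} testers. Matching moments of halfspace weights is the method of \cite{CST14,CDST15}, where a constant number of moments gives polynomial lower bounds. Using the uniquely satisfied term of a random DNF to select an inner function is the method of \cite{CWX17}.

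\paragraph{Active testing and other access models:} Active testing was introduced in \cite{BBBY12} and studied further in \cite{AHW16}, with an emphasis on pools of polynomial size. By \cite{Bla24}, such pools are too small for monotonicity even if every point is labeled, so we treat the pool size as a free parameter. Monotonicity testing has also recently been considered with quantum examples \cite{Nai26} and in a distribution-robust model \cite{CFHS26}.

\section{Preliminaries}

Let $L_\ell=\{x\in\cube:|x|=\ell\}$ and $\pi_\ell=|L_\ell|/2^d$. We identify points with subsets of $\{1,\dots,d\}$. By Stirling's formula, $\pi_\ell\le1/\sqrt d$ for every $\ell$, and $\pi_\ell\ge d^{-3}$ for central $\ell$. By Hoeffding's inequality, the non-central levels have total measure at most $2/d^2$. We write $\dist(f,g)=\Pr_x[f(x)\ne g(x)]$ for uniform $x$, and $\eps(f)$ for the distance from $f$ to the nearest monotone function.

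\begin{fact}\label{fact:extend}
A Boolean function on a subset of $\cube$ that has no violation extends to a monotone function on $\cube$. Hence a one-sided tester can reject only if the points it has labeled contain a violation.
\end{fact}

For the extension, take the upward closure of the points labeled $1$. We will also use the fact that $s$ disjoint violations force $\eps(f)\ge s/2^d$.

For $g\colon\cube\to\{0,1\}$, let $s_g(x)$ be the number of violations of length $1$ whose upper endpoint is $x$.

\begin{theorem}[Directed Talagrand Inequality, \cite{KMS18,PRW22}]\label{thm:kms}
There is an absolute constant $C_0$ such that $\eps(g)\le C_0\,\E_x\sqrt{s_g(x)}$ for every $g\colon\cube\to\{0,1\}$.
\end{theorem}

The inequality was proved in \cite{KMS18} with a logarithmic loss, which was removed in \cite{PRW22}. It is often stated for lower endpoints. Replacing $g(x)$ by $1-g(\bar x)$, where $\bar x$ is the complement of $x$, exchanges the two forms.

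For a signed or complex measure $\nu$ on a countable set, $\norm\nu$ denotes the sum of the absolute values of its point masses. For such a measure $R$ on $\mathbb Z$, we write $\wh R(t)=\sum_uR(u)e^{\mathrm iut}$.

\section{Lower Bound for Active Testers}\label{sec:lb}

In this section we derive Theorems~\ref{thm:lb} and~\ref{thm:pairs} from the following proposition, whose proof is in Section~\ref{sec:pairs}.

\begin{proposition}\label{prop:pairs}
There is a probability distribution $N$ on $\{-1\}\cup\{1,\dots,d\}$ with $N(-1)=1/48$, $N(2)\ge1/2$ and third absolute moment $O(1)$, for which the following holds. Let $\mu$ be its mean, put
\[
h_u(x)=\one\Big[\sum_iu_ix_i\ge\mu d/2\Big],
\]
and let $\cH$ be the law of $h_u$ for $u\sim N^{\otimes d}$. For every integer $1\le\tau\le d/4$ there are distributions $\cY,\cN$ such that:
\begin{enumerate}
\item $\cY$ is supported on monotone functions.
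\item $\cN$ is a mixture of $\cH$, with weight at least $1/2$, and a distribution on monotone functions.
\item If $\norm{x-y}_1\ge\tau$ and $|x\wedge y|\ge d/4$, then the laws of $(g(x),g(y))$ under $\cY$ and $\cN$ have total variation distance at most $\delta:=d^5\exp(-c_1\tau/\log^6d)$, where $c_1>0$ is an absolute constant.
\end{enumerate}
\end{proposition}

Theorem~\ref{thm:lb} is trivial for $\Delta<\log d$, so assume $\Delta\ge\log d$. Apply the proposition with $\tau=\lfloor\Delta/\log d\rfloor$.

\subsection{The Distributions \texorpdfstring{$\Dyes$ and $\Dno$}{Dyes and Dno}}

Let
\[
w=\lfloor\sqrt d\rfloor,\qquad\zeta=\binom{\lfloor d/2\rfloor}{w}^{-1},\qquad B=\big\{x:\ \big||x|-d/2\big|\le2\sqrt d\big\}.
\]
A \emph{term} is a subset of $\{1,\dots,d\}$ of size $w$. Independently for each term $T$, declare $T$ \emph{present} with probability $\zeta$ and draw a function $g_T$. We draw $g_T\sim\cY$ for $\Dyes$ and $g_T\sim\cN$ for $\Dno$. The \emph{state} of $T$ consists of its presence bit and $g_T$. For $x\in B$ set
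\[
f(x)=\begin{cases}
0&\text{if $x$ contains no present term,}\\
g_T(x)&\text{if $T$ is the only present term contained in $x$,}\\
1&\text{if $x$ contains at least two present terms.}
\end{cases}
\]
Set $f=0$ on the levels below $B$ and $f=1$ on the levels above $B$. Uniformly over $x\in B$, the expected number of present terms in $x$ is
\begin{equation}\label{eq:terms}
\zeta\binom{|x|}{w}=\big(1+O(1/\sqrt d)\big)^w=\Theta(1).
\end{equation}

Call a pool \emph{good} if (i) any two of its points are at distance at least $\tau$, and (ii) none of its points is within distance $d/30$ of two others. Theorem~\ref{thm:lb} follows from the next four lemmas.

\begin{lemma}\label{lem:good}
A random pool of size $2^{d/2-\Delta}$ is good with probability $1-o(1)$.
\end{lemma}

\begin{proof}
A ball of radius $\tau-1$ has at most $d^\tau$ points, so (i) fails with probability at most $M^2d^\tau2^{-d}\le2^{-\Delta}\le1/d$. The binary entropy of $1/30$ is less than $0.22$, so a ball of radius $d/30$ has measure at most $2^{-0.78d}$. Thus (ii) fails with probability at most $M^32^{-1.56d}=o(1)$.
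\end{proof}

\begin{lemma}\label{lem:yes}
The distribution $\Dyes$ is supported on monotone functions.
\end{lemma}

\begin{proof}
Both endpoints of a violation $x\prec y$ must lie in $B$. Every present term contained in $x$ is contained in $y$. So $f(x)=1$ and $f(y)=0$ force $x$ and $y$ to contain the same unique present term $T$. Then $(x,y)$ is a violation of $g_T$, which is impossible.
\end{proof}

\begin{lemma}\label{lem:no}
There is an absolute constant $\eps_0>0$ such that $f\sim\Dno$ is $\eps_0$-far from monotone with probability $1-o(1)$.
\end{lemma}

\begin{lemma}\label{lem:indist}
Fix a good pool and a deterministic adaptive algorithm that requests at most $q$ labels from it.
\begin{enumerate}
\item Its acceptance probabilities under $\Dyes$ and $\Dno$ differ by at most $2q\delta+q^2e^{-\Omega(\sqrt d)}$.
\item Under $\Dno$, the points it labels contain a violation with probability at most $q3^{-\tau}+q^2e^{-\Omega(\sqrt d)}$.
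\end{enumerate}
\end{lemma}

We prove Lemma~\ref{lem:indist} in Section~\ref{sec:indist} and Lemma~\ref{lem:no} in Section~\ref{sec:far}.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
By Lemmas~\ref{lem:yes} and~\ref{lem:no}, the acceptance probabilities of a tester under $\Dyes$ and $\Dno$ differ by at least $1/3-o(1)$. Average Lemma~\ref{lem:indist} over the pool and the tester's coins, using Lemma~\ref{lem:good}. This gives
\[
1/3-o(1)\le2q\delta+q^2e^{-\Omega(\sqrt d)},
\]
which implies the first bound. By Fact~\ref{fact:extend}, a one-sided tester finds a violation under $\Dno$ with probability at least $2/3-o(1)$. The second item of Lemma~\ref{lem:indist} then gives the second bound.
\end{proof}

\subsection{Adaptive Choice of Labels: Proof of Lemma~\ref{lem:indist}}\label{sec:indist}

\begin{proof}
Discard the pool points outside $B$, since their labels are fixed and they belong to no violation. Join two of the remaining points if their distance is at most $d/30$. The components, which we call \emph{clusters}, have one or two points. We strengthen the algorithm so that each request reveals the labels of a whole cluster, and we assume that no cluster is requested twice.

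\paragraph{An ideal experiment.} Give each cluster $C$ its own independent function $f_C$, drawn from the distribution under consideration, and answer a request for $C$ using $f_C$.

A cluster $\{x,y\}$ satisfies $\norm{x-y}_1\ge\tau$ and $|x\wedge y|\ge d/4$, so item 3 of Proposition~\ref{prop:pairs} applies to it. For a single point $x\in B$, the laws of $g(x)$ under $\cY$ and $\cN$ are also within $\delta$, as we see by pairing $x$ with a point $\tau$ levels above it. Condition on the present terms of $f_C$. Then either both labels come from the same $g_T$, or the labels are independent and each is a constant or a value of some $g_T$. Thus the yes and no laws of the labels of $C$ are within $2\delta$. Clusters are independent, so the two ideal transcripts are within $2q\delta$.

Comparable points of $B$ are at distance at most $4\sqrt d$, so a violation must lie inside a cluster. Its length $j$ is at least $\tau$. As in Lemma~\ref{lem:yes}, it must be a violation of a single $g_T$, which is then a halfspace $h_u$. This requires $j$ specified weights to have a negative sum, so more than half of them equal $-1$. The probability of that is at most $2^j48^{-j/2}\le3^{-\tau}$. Hence the ideal experiment reveals a violation with probability at most $q3^{-\tau}$.

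\paragraph{Coupling with the real experiment.} Let $\cT_C$ be the set of terms contained in some point of $C$. Points $x,y$ in different clusters satisfy $|x\wedge y|\le d/2+2\sqrt d-d/60$. Therefore
\[
\beta:=\max_{C\ne C'}\ \zeta\,|\cT_C\cap\cT_{C'}|\le e^{-\Omega(\sqrt d)}.
\]

Run the ideal experiment, and build a single function $f$ along the way. When $C$ is requested, copy from $f_C$ the states of those terms of $\cT_C$ that have not yet been assigned a state. At the end, give fresh states to all other terms. Each batch of copied states is independent of the past, so $f$ has the correct distribution.

Call a requested cluster $C$ \emph{bad} if $f_C$ has a present term in $\cT_C\cap\cT_{C'}$ for some other requested cluster $C'$. Suppose no cluster is bad. Then every term shared by two requested clusters is absent in both of their functions. So $f$ agrees with $f_C$ on each requested $C$, and the real run on $f$ equals the ideal run.

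Fix $C$ and condition on the functions of all other clusters. This determines whether $C$ is requested. The rest of the run depends on $f_C$ only through the labels of $C$, which have at most four possible values. Hence all other requested clusters belong to a list of at most $4q$ clusters that does not depend on $f_C$. It follows that
\[
\Pr[C\text{ is requested and bad}]\le4q\beta\cdot\Pr[C\text{ is requested}].
\]
Summing over $C$, the coupling fails with probability at most $4q^2\beta$. Both items follow.
\end{proof}

\subsection{Distance from Monotonicity: Proof of Lemma~\ref{lem:no}}\label{sec:far}

We use a reflection to find disjoint violations of a halfspace. Given $u$, let $A=\{i:u_i=-1\}$ and fix a partition of $\{0,1\}^A$ into symmetric chains \cite{BTK51}. Let $\iota_u(x)$ be the point obtained by reflecting $x|_A$ within its chain and leaving the other coordinates unchanged. This is an involution of $\cube$. If $x|_A$ has $D\ge0$ more zeros than ones, then $\iota_u(x)$ arises from $x$ by changing $D$ coordinates of $A$ from $0$ to $1$.

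Let $B'=\{x:d/2-\sqrt d\le|x|\le d/2\}$, which has measure $\Omega(1)$.

\begin{claim}\label{clm:reflect}
For every $x\in B'$, with probability $\Omega(1)$ over $u\sim N^{\otimes d}$, the pair $(x,\iota_u(x))$ is a violation of $h_u$ and $\iota_u(x)\in B$.
\end{claim}

\begin{proof}
Let $S=\sum_iu_ix_i$, $n_1=|A\cap x|$ and $n_0=|A\setminus x|$. The distribution $N$ has variance $\Theta(1)$ and bounded third absolute moment, and $\E S=\mu d/2+O(\sqrt d)$. By the Berry--Esseen theorem, the event
\[
\mu d/2\le S<\mu d/2+\sqrt d
\]
has probability $\Omega(1)$. By Chebyshev's inequality, this remains true if we also require $|n_1-d/96|\le C\sqrt d$ for a large absolute constant $C$.

The variable $n_0$ is independent of $(S,n_1)$. It is binomial with mean $d/96+O(\sqrt d)$ and variance $\Theta(d)$. Thus, conditioned on any such $(S,n_1)$, we have $D=n_0-n_1\in[\sqrt d,2\sqrt d]$ with probability $\Omega(1)$. In that case $\iota_u(x)$ lies above $x$ and in $B$, and its weighted sum is $S-D<\mu d/2\le S$.
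\end{proof}

For a fixed $u$ these violations are disjoint, so $\E\,\eps(h_u)=\Omega(1)$. Since $\eps(h_u)\le1$, it follows that $\eps(h_u)=\Omega(1)$ with probability $\Omega(1)$. Together with Proposition~\ref{prop:pairs}, this proves Theorem~\ref{thm:pairs}.

\begin{proof}[Proof of Lemma~\ref{lem:no}]
When $g_T$ is drawn from the component $\cH$, denote its weight vector by $u_T$. Call $x\in B'$ \emph{matched through} a term $T\subseteq x$ if the following all hold: $T$ is present, $g_T$ is drawn from $\cH$, the event of Claim~\ref{clm:reflect} holds for $u_T$, and $y=\iota_{u_T}(x)$ contains no other present term. Then $(x,y)$ is a violation of $f$. These violations are disjoint, because either endpoint determines $T$ and hence the other endpoint.

Given the state of $T$, the last condition has probability $(1-\zeta)^{\binom{|y|}{w}-1}=\Omega(1)$ by \eqref{eq:terms}. So $x$ is matched through $T$ with probability $\Omega(\zeta)$. For different $T$ these events are disjoint. By \eqref{eq:terms} again, $x$ is matched with probability $\Omega(1)$. Hence $\E\,\eps(f)=\Omega(1)$.

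Resampling the state of one term changes $f$ on at most a $2^{-w}$ fraction of the cube. It changes nothing unless the term is present in the old or the new state. The Efron--Stein inequality therefore gives
\[
\mathrm{Var}(\eps(f))\le\binom dw\,\zeta\,4^{-w}\le(3/4)^w=o(1).
\]
Chebyshev's inequality completes the proof.
\end{proof}

\section{Matching All Distant Pairs: Proof of Proposition~\ref{prop:pairs}}\label{sec:pairs}

Call $(x,y)$ \emph{distant} if $|x|\le|y|$, $\norm{x-y}_1\ge\tau$ and $|x\wedge y|\ge d/4$. For a pair under discussion we write
\[
\ell=|x|,\qquad\ell'=|y|,\qquad j=\ell'-\ell,\qquad m=|x\wedge y|.
\]
For a signed or complex measure $\nu$ on Boolean functions, define
\[
V_\nu(x,y)=\nu\{g:g(x)=1,\ g(y)=0\},\qquad p_\nu(x)=\nu\{g:g(x)=1\}.
\]
If $\nu$ has total mass $1$, then $V_\nu(x,y)$, $p_\nu(x)$ and $p_\nu(y)$ determine the masses of all four values of $(g(x),g(y))$. We call $\nu$ \emph{monotone} if it is supported on monotone functions. We identify a measure on weight vectors with its image under $u\mapsto h_u$.

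Our goal is a monotone signed measure with small negative part whose statistics $V$ and $p$ match those of $\cH$ on distant pairs. We use the parameters
\[
r=\lceil50\log d\rceil,\qquad t_0=\frac1{20r^3}=\Theta(\log^{-3}d),\qquad\lambda=\frac{t_0}{12\sum_{k=1}^d1/k}=\Theta(\log^{-4}d).
\]
We will use the following identity twice. For $1\le i\le n$,
\begin{equation}\label{eq:squares}
\prod_{\substack{1\le k\le n\\k\ne i}}\frac{k^2}{|k^2-i^2|}=\frac{2(n!)^2}{(n-i)!\,(n+i)!}\le2.
\end{equation}

\subsection{The Weight Distributions}

\begin{lemma}\label{lem:weights}
There are probability distributions $P$ on $\{1,\dots,d\}$ and $N$ on $\{-1\}\cup\{1,\dots,d\}$, and a real signed measure $\rho$ on $\{-d,\dots,d\}$, such that:
\begin{enumerate}
\item $N(-1)=1/48$, $N(2)\ge1/2$, and $N$ has third absolute moment $O(1)$.
\item $|\wh P(t)|,|\wh N(t)|\le1-t^2/40$ for $|t|\le\pi$.
\item $|\wh N(t)-\wh P(t)-\wh\rho(t)|\le e^{-\lambda d}$ for $|t|\le t_0$.
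\item $\sum_u|\rho(u)|e^{\lambda|u|}\le d^{-24}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Lagrange weights for evaluating a polynomial at $-1$ from its values at $1^4,2^4,\dots,r^4$ are
\[
\omega_i=\prod_{k\ne i}\frac{k^4+1}{k^4-i^4}=\prod_{k\ne i}(1+k^{-4})\cdot\prod_{k\ne i}\frac{k^2}{k^2-i^2}\cdot\prod_{k\ne i}\frac{k^2}{k^2+i^2}.
\]
The three products have absolute value at most $3$, $2$ and $2^{-(i-1)}$ respectively. Hence $|\omega_i|\le12\cdot2^{-i}$.

Let $P(i^4)=2^{-i-1}$ for $1\le i\le r$, and put the remaining mass of $P$ at $2$. Writing $\delta_u$ for a point mass, set
\[
\sigma=\frac1{48}\Big(\delta_{-1}-\sum_{i=1}^r\omega_i\delta_{i^4}\Big),\qquad N=P+\sigma.
\]
The moments of $\sigma$ of orders $0,\dots,r-1$ vanish, $\norm\sigma\le1$, and $|\sigma(i^4)|\le P(i^4)/2$. Thus $N$ is a probability distribution satisfying item 1. Both $P$ and $N$ have mass at least $1/8$ at each of $1$ and $2$. Their transforms are therefore bounded by $\frac34+\frac18|1+e^{\mathrm it}|\le1-t^2/40$, which is item 2. Taylor's theorem gives
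\begin{equation}\label{eq:flat}
|\wh\sigma(t)|\le\frac{(r^4|t|)^r}{r!}\le(er^3|t|)^r\le2^{-r}\le d^{-50}\qquad\text{for }|t|\le3t_0.
\end{equation}

We now remove the high frequencies of $\sigma$, using the classical cutoff obtained by convolving intervals \cite{Ing34}. Let $\chi$ be the convolution of $\one_{[-2t_0,2t_0]}$ with the uniform distributions on $[-12\lambda/k,12\lambda/k]$ for $k=1,\dots,d$. These half-widths sum to $t_0$. So $\chi$ is even, takes values in $[0,1]$, equals $1$ on $[-t_0,t_0]$ and vanishes outside $[-3t_0,3t_0]$. Its Fourier coefficients $\psi(u)=\frac1{2\pi}\int\chi(t)e^{-\mathrm iut}\,dt$ are real and satisfy
\[
|\psi(u)|\le\prod_{k=1}^d\min\Big\{1,\frac{k}{12\lambda|u|}\Big\}.
\]
Each factor with $k\le6\lambda|u|$ is at most $1/2$. This gives
\begin{equation}\label{eq:kernel}
|\psi(u)|\le2e^{-4\lambda|u|}\ \text{ for }|u|\le2d,\qquad\qquad\sum_{|u|\ge d/2}|\psi(u)|\le e^{-\lambda d}.
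\end{equation}
For the second bound, use the factors $k=1,2$ to make the sum converge, and bound the factors with $3\le k\le3\lambda d$ by $1/2$.

Let $\rho$ be the restriction of $\sigma*\psi$ to $\{-d,\dots,d\}$. On $[-\pi,\pi]$ the transform of $\sigma*\psi$ is $\wh\sigma\chi$. Since $r^4\le d/2$, the restriction discards mass at most $e^{-\lambda d}$ by \eqref{eq:kernel}. This proves item 3.

By \eqref{eq:flat} we have $|\rho(u)|\le d^{-50}$. By \eqref{eq:kernel} and $\lambda r^4=O(1)$ we also have $|\rho(u)|=O(e^{-4\lambda|u|})$. The geometric mean of these bounds is $O(d^{-25}e^{-2\lambda|u|})$. So the sum in item 4 is $O(d^{-25}/\lambda)\le d^{-24}$.
\end{proof}

\subsection{Pair Statistics of Halfspaces}

Let $R$ be a complex measure on $\{-d,\dots,d\}$. Under $R^{\otimes d}$, the pair $(\sum_iu_ix_i,\sum_iu_iy_i)$ takes at most $5d^4$ values, and its Fourier transform is
\begin{equation}\label{eq:F}
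F_R(s,t)=\wh R(s+t)^m\,\wh R(s)^{\ell-m}\,\wh R(t)^{\ell'-m}\,\wh R(0)^{d-\ell-\ell'+m}.
\end{equation}
By Fourier inversion, each of $V_{R^{\otimes d}}(x,y)$, $p_{R^{\otimes d}}(x)$ and $p_{R^{\otimes d}}(y)$ has the form
\begin{equation}\label{eq:inversion}
\E_{s,t}\big[\Gamma(s,t)F_R(s,t)\big],\qquad|\Gamma|\le5d^4.
\end{equation}
Here $(s,t)$ is uniform in $[-\pi,\pi]^2$. The function $\Gamma$ depends on the statistic, but not on $R$, $x$ or $y$.

\begin{lemma}[Only Low Frequencies Matter]\label{lem:low}
Let $\cH'=(P+\rho)^{\otimes d}$. On every distant pair, each of the statistics $V(x,y)$, $p(x)$, $p(y)$ differs between $\cH$ and $\cH'$ by $O(d^4)e^{-t_0^2\tau/320}$.
\end{lemma}

\begin{proof}
By \eqref{eq:inversion} it suffices to compare $F_N$ with $F_{P+\rho}$. All the transforms appearing in \eqref{eq:F} have modulus at most $1+d^{-24}$.

Suppose first that $t$ and $s+t$ are both within $t_0/2$ of $2\pi\mathbb Z$. Then $s$ is within $t_0$ of $2\pi\mathbb Z$. Item 3 of Lemma~\ref{lem:weights} applies to all $d$ factors, so $|F_N-F_{P+\rho}|\le2de^{-\lambda d}\le e^{-t_0^2\tau/320}$.

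Otherwise, item 2 shows that at one of the frequencies $t$ and $s+t$, both transforms have modulus at most $1-t_0^2/160+d^{-24}$. The corresponding exponents $\ell'-m$ and $m$ are both at least $\tau/2$. Hence $|F_N|$ and $|F_{P+\rho}|$ are at most $2e^{-t_0^2\tau/320}$.
\end{proof}

For $0\le w\le\ell$, let
\[
\kappa_w(x,y)=\binom mw\Big/\binom\ell w
\]
be the probability that a random $w$-subset of $x$ is contained in $y$. In this section $w$ is a variable.

\begin{lemma}[Decomposition by Violation Length]\label{lem:decomp}
Let $\Lambda=\lceil20\ln d/\lambda\rceil$. There is a finite decomposition $\cH'=P^{\otimes d}+\sum_{n\ge\Lambda}\nu_n$ into real signed measures such that:
\begin{enumerate}
\item $\norm{\nu_n}\le2e^{-\lambda n}$.
\item No function in the support of $\nu_n$ has a violation of length $n$ or more.
\item For all $\ell\le\ell'$ there are real numbers $a_0,\dots,a_\ell$ with $\sum_w|a_w|\le10d^4e^{-\lambda n}$ such that $V_{\nu_n}=\sum_wa_w\kappa_w$ on $L_\ell\times L_{\ell'}$.
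\end{enumerate}
\end{lemma}

\begin{proof}
For complex $z$, define $R_z$ and $\nu_n$ by
\[
R_z=P+\sum_uz^{\Lambda+|u|}\rho(u)\delta_u,\qquad R_z^{\otimes d}=\sum_{n\ge0}z^n\nu_n.
\]
Then $\nu_0=P^{\otimes d}$ and $\nu_n=0$ for $0<n<\Lambda$. Setting $z=1$ gives the decomposition.

To interpret $\nu_n$, charge $0$ for a weight drawn from $P$ and $\Lambda+|u|$ for a weight $u$ drawn from $\rho$. Then $\nu_n$ is the part of the product measure with total charge $n$. Each weight is at least $1$ minus its charge, so any $j$ of the weights sum to at least $j-n$. This proves item 2.

On the circle $|z|=e^\lambda$, item 4 of Lemma~\ref{lem:weights} gives $\norm{R_z-P}\le e^{\lambda\Lambda}d^{-24}\le d^{-3}$. By Cauchy's formula,
\begin{equation}\label{eq:cauchy}
\nu_n=\E_{|z|=e^\lambda}\big[z^{-n}R_z^{\otimes d}\big],
\end{equation}
and item 1 follows.

For item 3, fix $z$ on this circle and fix $s,t$. Write
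\[
A_1=\wh{R_z}(s),\qquad A_2=\wh{R_z}(t),\qquad Z=\wh{R_z}(0),\qquad D=Z\,\wh{R_z}(s+t)-A_1A_2.
\]
Expanding $(D+A_1A_2)^m$ in \eqref{eq:F} gives
\[
F_{R_z}(s,t)=A_2^{\,j}\,Z^{d-\ell-\ell'}\sum_{w=0}^{\ell}\binom\ell wD^w(A_1A_2)^{\ell-w}\,\kappa_w(x,y).
\]
The coefficients of the $\kappa_w$ do not depend on $m$. Their absolute values sum to
\begin{equation}\label{eq:coeffs}
|A_2|^j\,|Z|^{d-\ell-\ell'}\,(|D|+|A_1A_2|)^\ell.
\end{equation}
If $R_z$ is replaced by the probability measure $P$, then $Z=1$ and $D=\E[(e^{\mathrm isu}-A_1)(e^{\mathrm itu}-A_2)]$. In that case Cauchy--Schwarz gives
\[
|D|\le\sqrt{(1-|A_1|^2)(1-|A_2|^2)}\le1-|A_1A_2|.
\]
Passing from $P$ to $R_z$ changes each of $A_1,A_2,Z,D$ by $O(d^{-3})$. So \eqref{eq:coeffs} is at most $2$. Now apply \eqref{eq:inversion} and \eqref{eq:cauchy}, and take real parts.
\end{proof}

\subsection{Monotone Building Blocks}

The first lemma lets us work on each pair of levels separately.

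\begin{lemma}[Isolating Two Levels]\label{lem:isolate}
Let $\ell\le\ell'$, and let $\nu$ be a signed measure on functions that have no violation in $L_\ell\times L_{\ell'}$. There is a monotone signed measure $\nu'$ with $\norm{\nu'}\le4\norm\nu$ such that $V_{\nu'}=V_\nu$ on $L_\ell\times L_{\ell'}$, and $V_{\nu'}=0$ on all other pairs with $|x|\le|y|$.
\end{lemma}

\begin{proof}
By linearity it suffices to treat a single function. By Fact~\ref{fact:extend}, its restriction to $L_\ell\cup L_{\ell'}$ extends to a monotone function $G$. For integers $a,b$, the function
\[
G_{a,b}(x)=\big(G(x)\wedge\one[|x|\ge a]\big)\vee\one[|x|>b]
\]
is monotone. For $|x|\le|y|$ it satisfies
\[
G_{a,b}(x)(1-G_{a,b}(y))=G(x)(1-G(y))\cdot\one[|x|\ge a]\cdot\one[|y|\le b].
\]
Give mass $+1$ to $G_{\ell,\ell'}$ and $G_{\ell+1,\ell'-1}$, and mass $-1$ to $G_{\ell+1,\ell'}$ and $G_{\ell,\ell'-1}$.
\end{proof}

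The second lemma reproduces the kernels $\kappa_w$ with random DNFs. Its cost grows with the gap between the levels, but only at half the rate at which the measures $\nu_n$ decay.

\begin{lemma}[Reproducing the Kernels]\label{lem:dnf}
Let $d/4\le\ell\le\ell'\le d$ with $j=\ell'-\ell\le\tau/2$, and let $0\le w\le\ell$. There is a monotone signed measure $\nu$ with $\norm\nu\le54de^{\lambda j/2}$ such that $|V_\nu-\kappa_w|\le3e^{-\lambda\tau/100}$ on all distant pairs in $L_\ell\times L_{\ell'}$.
\end{lemma}

\begin{proof}
Let $W=\lfloor\lambda d/16\rfloor$. We first reproduce $1-\kappa_w$ for $w\le W$. Since $\ell-W\ge d/8$,
\[
J:=\binom{\ell'}w\Big/\binom\ell w\le e^{8jW/d}\le e^{\lambda j/2}.
\]
For $\beta>0$, form a monotone DNF by including each $w$-set independently with probability $1-\exp(-\beta/\binom{\ell'}w)$. Put $\xi=(1-\kappa_w(x,y))/J\in[0,1]$. The DNF is false on $y$ with probability $e^{-\beta}$, and false on both $x$ and $y$ with probability $e^{-\beta(1+\xi)}$. So its $V$-statistic is $\beta G(\beta)$, where
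\[
G(\beta)=\int_1^{1+\xi}e^{-\beta v}\,dv.
\]
We have $G(0)=\xi$, and the $d$th derivative of $G$ is bounded by $2^d\xi$ in absolute value on $[0,\infty)$.

Extrapolate $G$ to $0$ from the nodes $\beta_i=i^2/(8d)$, $1\le i\le d$. By \eqref{eq:squares}, the Lagrange weights $\omega'_i$ have absolute value at most $2$. The remainder formula gives
\[
\Big|\xi-\sum_i\omega_i'G(\beta_i)\Big|\le\frac{2^d\xi}{d!}\prod_i\beta_i=\frac{\xi\,d!}{(4d)^d}\le4^{-d}\xi.
\]
Take the DNF distribution with parameter $\beta_i$ with coefficient $J\omega'_i/\beta_i$, and sum over $i$. The resulting signed measure has norm at most $16dJ\sum_ii^{-2}\le27de^{\lambda j/2}$. Its $V$-statistic is within $4^{-d}$ of $J\xi=1-\kappa_w$.

A distant pair has $2(\ell-m)+j\ge\tau$, so $\ell-m\ge\tau/4$. Therefore
\[
0\le\kappa_W(x,y)\le(m/\ell)^W\le e^{-\tau W/(4d)}\le e^{-\lambda\tau/100}.
\]
For $w<W$, subtract the measure for $1-\kappa_w$ from the measure for $1-\kappa_W$. The error is at most $\kappa_W+2\cdot4^{-d}$. For $w\ge W$, take $\nu=0$ and use $\kappa_w\le\kappa_W$.
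\end{proof}

\subsection{Putting it Together}

\begin{proof}[Proof of Proposition~\ref{prop:pairs}]
Take $N$ from Lemma~\ref{lem:weights}. For each $\Lambda\le n\le\tau/2$ and each $d/4\le\ell\le\ell'\le d$, we define a monotone signed measure $\nu_{n,\ell,\ell'}$.
\begin{itemize}
\item If $j\ge n$, apply Lemma~\ref{lem:isolate} to $\nu_n$. This is allowed by item 2 of Lemma~\ref{lem:decomp}. The result has norm at most $8e^{-\lambda n}$ and reproduces $V_{\nu_n}$ exactly on $L_\ell\times L_{\ell'}$.
\item If $j<n$, expand $V_{\nu_n}$ by item 3 of Lemma~\ref{lem:decomp}, reproduce each $\kappa_w$ by Lemma~\ref{lem:dnf}, and then apply Lemma~\ref{lem:isolate}. The norm is $O(d^5e^{-\lambda n}e^{\lambda j/2})=O(d^5e^{-\lambda n/2})$. On distant pairs in $L_\ell\times L_{\ell'}$, the error is at most $30d^4e^{-\lambda n}e^{-\lambda\tau/100}$.
\end{itemize}

Let $\nu$ be $P^{\otimes d}+\sum_{n,\ell,\ell'}\nu_{n,\ell,\ell'}$, averaged over all permutations of the coordinates. This is a monotone signed measure. Since $e^{-\lambda\Lambda/2}\le d^{-10}$,
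\[
\norm{\nu-P^{\otimes d}}\le O(d^7)\sum_{n\ge\Lambda}e^{-\lambda n/2}=O(d^{-3}/\lambda)\le d^{-2}.
\]
The omitted measures $\nu_n$, those with $n>\tau/2$, have total norm $O(e^{-\lambda\tau/2}/\lambda)$. Averaging does not increase the maximum error on distant pairs, because $\cH'$ is invariant under permutations. Hence, on every distant pair,
\[
|V_\nu-V_{\cH'}|=O(1/\lambda)\,e^{-\lambda\tau/100}.
\]

Next we correct the marginals. Both $p_\nu(x)$ and $p_{\cH'}(x)$ depend only on $|x|$. They differ by at most $2d^{-2}$, since both measures are within $d^{-2}$ of $P^{\otimes d}$. Adding mass $a$ to the function $\one[|x|\ge\ell]$ and mass $-a$ to $\one[|x|\ge\ell+1]$ changes $p_\nu$ by $a$ on $L_\ell$ and nowhere else. It does not change $V_\nu(x,y)$ for $|x|\le|y|$. Do this at every level, so that $p_\nu=p_{\cH'}$. Then add mass to the constant function $0$ to make the total mass exactly $1$, which affects neither $p_\nu$ nor $V_\nu$.

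We now have $\norm{\nu-P^{\otimes d}}=O(1/d)$. By Lemma~\ref{lem:low}, on every distant pair, the masses that $\nu$ and $\cH$ give to each value of $(g(x),g(y))$ differ by
\[
O(d^4)e^{-t_0^2\tau/320}+O(1/\lambda)e^{-\lambda\tau/100}=O(d^4)\exp(-\Omega(\tau/\log^6d)).
\]

Finally, split $\nu=\nu^+-\nu^-$ into its positive and negative parts. Then $\norm{\nu^-}=O(1/d)$ and $\norm{\nu^+}=1+\norm{\nu^-}$. Define the probability distributions
\[
\cY=\frac{\nu^+}{\norm{\nu^+}},\qquad\cN=\frac{\cH+\nu^-}{\norm{\nu^+}}.
\]
Items 1 and 2 of the proposition hold by construction. Item 3 holds because $\cY-\cN=(\nu-\cH)/\norm{\nu^+}$.
\end{proof}

\section{Upper Bound for Active Testers}\label{sec:ub}

In this section we prove Theorems~\ref{thm:long} and~\ref{thm:ub}.

\subsection{Thresholds of Superharmonic Functions}

Call $Q\colon\cube\to[0,1]$ \emph{superharmonic} if, for every $x\ne0^d$, the average of $Q$ over the $|x|$ lower neighbors of $x$ is at most $Q(x)$.

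\begin{lemma}\label{lem:threshold}
Let $Q$ be superharmonic and let $0<\alpha<\beta\le1$. There is $\theta\in[\alpha,\beta]$ such that $g_\theta=\one[Q\ge\theta]$ satisfies
\[
\eps(g_\theta)\le\frac{2C_0\sqrt d}{\ln(\beta/\alpha)}\cdot\Pr_x[\alpha/d\le Q(x)<\beta].
\]
\end{lemma}

\begin{proof}
We have $s_{g_\theta}(x)=0$ unless $Q(x)<\theta$. By Markov's inequality, at most $dQ(x)/\theta$ lower neighbors of $x$ have $Q$-value at least $\theta$. So $s_{g_\theta}(x)\le dQ(x)/\theta$. In particular, $s_{g_\theta}(x)$ vanishes for all $\theta\in[\alpha,\beta]$ unless $\alpha/d\le Q(x)<\beta$. For such $x$,
\[
\int_\alpha^\beta\sqrt{s_{g_\theta}(x)}\,\frac{\mathrm d\theta}{\theta}\le\int_{Q(x)}^\infty\sqrt{\frac{d\,Q(x)}{\theta}}\,\frac{\mathrm d\theta}{\theta}=2\sqrt d.
\]
Now average Theorem~\ref{thm:kms} over $\theta$, with $\ln\theta$ uniform in $[\ln\alpha,\ln\beta]$.
\end{proof}

\subsection{Long Violations: Proof of Theorem~\ref{thm:long}}\label{sec:long}

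The following setup is also used in Section~\ref{sec:onesided}. Given $f$ and $\tau\ge1$, let $\eta$ be the maximum of $v_f(\ell,\ell')$ over central levels with $\tau\le\ell'-\ell<2\tau$. Redefine $f$ to be $0$ below the central levels and $1$ above them. This leaves $\eta$ unchanged, changes $\eps(f)$ by at most $2/d^2$, and removes all violations with a non-central endpoint.

Any interval of levels of length at least $\tau$ splits into at most $d$ intervals with lengths in $[\tau,2\tau)$. If $f$ decreases along a chain across the whole interval, then it decreases across one of the parts. Thus $v_f(\ell,\ell')\le d\eta$ whenever $\ell'-\ell\ge\tau$.

For an integer $t\ge0$, define
\[
Q_t(x)=\Pr\big[f(X_\ell)=1\text{ for some }0\le\ell\le|x|-t\ \big|\ X_{|x|}=x\big].
\]
The average of $Q_t$ over the lower neighbors of $x$ is $Q_{t+1}(x)\le Q_t(x)$. So $Q_t$ is superharmonic. A union bound over $\ell$ gives
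\begin{equation}\label{eq:zeros}
\E_x\big[Q_\tau(x)(1-f(x))\big]\le d^2\eta.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Let $K=30C_0$ and $\alpha=\frac12e^{-K\tau/\eps}$. Suppose for a contradiction that $\eta<\alpha/d^4$. By \eqref{eq:zeros} and Markov's inequality,
\begin{equation}\label{eq:bad0}
\Pr_x[f(x)=0,\ Q_\tau(x)\ge\alpha/d]\le1/d\le\tau/\sqrt d.
\end{equation}

Next consider the ones of $f$. Set $f(X_\ell)=0$ for $\ell<0$, and write $p_\ell=\E f(X_\ell)$. Then
\[
\Pr[f(X_{\ell-\tau})=0,\ f(X_\ell)=1]\le p_\ell-p_{\ell-\tau}+\eta.
\]
The sum of the right-hand side over $0\le\ell\le d$ is at most $\tau+(d+1)\eta\le2\tau$. Since $\pi_\ell\le1/\sqrt d$,
\[
\E_x\big[f(x)(1-Q_\tau(x))\big]\le\sum_\ell\pi_\ell\,\Pr[f(X_{\ell-\tau})=0,\ f(X_\ell)=1]\le\frac{2\tau}{\sqrt d}.
\]
Hence
\begin{equation}\label{eq:bad1}
\Pr_x[f(x)=1,\ Q_\tau(x)<1/2]\le4\tau/\sqrt d.
\end{equation}

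Let $g_\theta$ be given by Lemma~\ref{lem:threshold} for $Q_\tau$ and the interval $[\alpha,1/2]$. The union of the events in \eqref{eq:bad0} and \eqref{eq:bad1} contains both $\{f\ne g_\theta\}$ and $\{\alpha/d\le Q_\tau<1/2\}$. Therefore
\[
\dist(f,g_\theta)\le\frac{5\tau}{\sqrt d},\qquad\eps(g_\theta)\le\frac{2C_0\sqrt d}{K\tau/\eps}\cdot\frac{5\tau}{\sqrt d}=\frac\eps3.
\]
So the distance of the original function from monotonicity is at most
\[
\frac2{d^2}+\frac{5\tau}{\sqrt d}+\frac\eps3\le\frac{7\eps}{11}+\frac\eps3<\eps,
\]
a contradiction.
\end{proof}

\subsection{The Tester: Proof of Theorem~\ref{thm:ub}}

\begin{lemma}\label{lem:tester}
Let $1\le\tau\le d/10$ be an integer and let $0<\eta\le1$. There is a non-adaptive algorithm with pool size at most
\[
\frac{d^4}{\eta}\Big(\frac{3\tau}{d}\Big)^{\tau/2}2^{d/2}
\]
and at most $14d^2/\eta$ labels that has the following guarantee. If $v_f(\ell,\ell')\ge\eta$ for some central levels with $\tau\le\ell'-\ell<2\tau$, then it finds a violation with probability at least $2/3$.
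\end{lemma}

\begin{proof}
For each of the at most $d^2$ such pairs of levels, the algorithm does the following on a separate part of the pool. Call $(x,y)$ \emph{eligible} if $x\in L_\ell$, $y\in L_{\ell'}$ and $x\prec y$. Two independent uniform points are eligible with probability $p=\pi_\ell\binom{d-\ell}{\ell'-\ell}2^{-d}$, and
\[
d^{-3}\Big(\frac d{3\tau}\Big)^\tau2^{-d}\le p\le(3/4)^d.
\]
Let $b=\lceil p^{-1/2}\rceil$. Take $\lceil6/\eta\rceil$ disjoint batches, each consisting of points $x_1,\dots,x_b,y_1,\dots,y_b$. In each batch, label the eligible pair $(x_i,y_k)$ with the lexicographically first index $(i,k)$, if there is one. The stated bounds on the pool and the labels follow by counting.

Let $Z$ be the number of eligible pairs in a batch, so $\E Z=b^2p\ge1$. Two pairs that share one point are both eligible with probability $p^2/\pi_\ell$ or $p^2/\pi_{\ell'}$. Therefore
\[
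\E Z^2\le\E Z+(\E Z)^2+2b^3d^3p^2=(1+o(1))\E Z+(\E Z)^2,
\]
and $\Pr[Z>0]\ge(\E Z)^2/\E Z^2\ge1/3$.

The selection rule is invariant under permutations of the coordinates, and these act transitively on eligible pairs. So, given $Z>0$, the labeled pair is a uniform eligible pair. For the promised levels, each batch thus yields a violation with probability at least $\eta/3$. All batches fail with probability at most $e^{-2}<1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Let $\tau=\lceil72+8\Delta/\log d\rceil$, which is at most $\eps\sqrt d/11$ for large $d$. Run the algorithm of Lemma~\ref{lem:tester} with $\eta=\frac12d^{-4}e^{-K\tau/\eps}$, and reject if it finds a violation. By Theorem~\ref{thm:long}, this is a one-sided tester. It uses at most $28d^6e^{K\tau/\eps}$ labels. For large $d$ we have $3\tau/d\le d^{-1/2}$ and $e^{K/\eps}\le d^{1/8}$. So the pool it needs has size at most
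\[
2d^8e^{K\tau/\eps}d^{-\tau/4}2^{d/2}\le d^{9-\tau/8}2^{d/2}\le2^{d/2-\Delta}.\qedhere
\]
\end{proof}

\section{One-Sided Testing from Samples: Proof of Theorem~\ref{thm:onesided}}\label{sec:onesided}

We first determine the largest length at which violations are guaranteed. By the central limit theorem, a window of $(z+o(1))\sqrt d$ consecutive levels centered at $d/2$ has measure $2\Phi(z)-1+o(1)$.

\begin{lemma}[Violations of Nearly Maximal Length]\label{lem:sharp}
Fix $0<\eps<1/2$ and $0<z<z_\eps$, and let $\tau=\lceil z\sqrt d\rceil$. If $f$ is $\eps$-far from monotone, then there are central levels with $\tau\le\ell'-\ell<2\tau$ and $v_f(\ell,\ell')\ge\exp(-O_{\eps,z}(\sqrt d))$.
\end{lemma}

\begin{proof}
Use the setup of Section~\ref{sec:long}. Let $\gamma=(\Phi(z_\eps)-\Phi(z))/2>0$ and $R=\exp(2C_0\sqrt d/\gamma)$. Suppose for a contradiction that $\eta<R^{-3}$. Lemma~\ref{lem:threshold} gives thresholds
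\[
\theta^+\in\Big[\frac1R,\,1\Big],\qquad\theta^-\in\Big[\frac1{dR^2},\,\frac1{dR}\Big]
\]
such that $g^+=\one[Q_0\ge\theta^+]$ and $g^-=\one[Q_\tau\ge\theta^-]$ are both within distance $\gamma$ of monotone.

If $f(x)=1$ then $Q_0(x)=1$, so $f\le g^+$. By \eqref{eq:zeros}, $\Pr[g^-=1,f=0]\le d^2\eta/\theta^-\le d^3/R=o(1)$. Hence
\begin{equation}\label{eq:sandwich}
\dist(f,g^+)+\dist(f,g^-)\le\E g^+-\E g^-+o(1).
\end{equation}

For $x\in L_{\ell+\tau}$ we have $Q_\tau(x)=\E[Q_0(X_\ell)\mid X_{\ell+\tau}=x]$. So Markov's inequality gives
\[
\Pr[g^+(X_\ell)=1,\ g^-(X_{\ell+\tau})=0]\le\theta^-/\theta^+\le1/d.
\]
Thus $\E g^-(X_{\ell+\tau})\ge\E g^+(X_\ell)-1/d$. With the convention $\pi_\ell=0$ for $\ell>d$, we obtain
\[
\E g^+-\E g^-\le\frac1d+\sum_{\ell=0}^d(\pi_\ell-\pi_{\ell+\tau})\,\E g^+(X_\ell)\le\frac1d+\sum_{\ell\ge(d-\tau)/2}(\pi_\ell-\pi_{\ell+\tau}).
\]
The last sum telescopes to the measure of $\tau$ middle levels, which is $2\Phi(z)-1+o(1)$. By \eqref{eq:sandwich}, one of $g^+$ and $g^-$ is within distance $\Phi(z)-1/2+o(1)$ of $f$. So $\eps(f)\le\Phi(z)-1/2+\gamma+o(1)=\eps-\gamma+o(1)$, a contradiction.
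\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onesided}]
For the upper bound, fix $0<z<z_\eps$. Combine Lemmas~\ref{lem:sharp} and~\ref{lem:tester}, and label the whole pool. The number of samples is at most
\[
d^4e^{O_{\eps,z}(\sqrt d)}(3\tau/d)^{\tau/2}2^{d/2}=2^{d/2}d^{-(z/4-o(1))\sqrt d}.
\]

For the lower bound, fix $z>z_\eps$ and take a window of $\tau=2\lceil z\sqrt d/2\rceil$ consecutive middle levels. Let $f$ be $0$ below the window and $1$ above it. On the levels of the window, let $f$ take the constant values $1,0,1,0,\dots,1,0$ in order.

Group the window into $\tau/2$ pairs of adjacent levels. The edges between the two levels of a pair form a biregular graph, and all of them are violations. By Hall's theorem they contain a matching that covers the smaller level. Adjacent levels of the window have sizes within a factor $1+O(1/\sqrt d)$. Hence
\[
\eps(f)\ge\Phi(z)-1/2-o(1)\ge\eps.
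\]

Every violation of $f$ has length less than $\tau$. So an ordered pair of independent uniform points is a violation with probability at most $(ed/\tau)^\tau2^{-d}$. By Fact~\ref{fact:extend}, a one-sided tester with $M$ samples must satisfy $M^2(ed/\tau)^\tau2^{-d}\ge2/3$. That is,
\[
M\ge2^{d/2}d^{-(z/4+o(1))\sqrt d}.
\]
Letting $z$ tend to $z_\eps$ in both bounds completes the proof.
\end{proof}

\end{document}
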